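# Facility Location with Uncertain Hard Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider metric facility location with hard capacities when the capacity of a site is discovered only by paying to develop it. Each site is an independent, explicitly given, finite acyclic Markov chain whose steps cost money and may add capacity. Demand is known and splittable, and the fully developed sites can always meet it. We give a polynomial time policy whose expected cost is at most $11+\epsilon$ times that of the best adaptive policy. To our knowledge this is the first constant guarantee for the problem, even when every site has a single step.

Local search, the usual tool for hard capacities, does not apply here, since closing a facility does not refund its cost. Our algorithm never closes a facility. On deterministic instances it is a monotone primal-dual algorithm. The analysis combines path decompositions of flows with a martingale argument.

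## 1 Introduction

We study a facility location problem in which capacities have to be discovered. Clients with known demands and candidate facilities lie in a metric space. Paying for a facility opens it and reveals its capacity, which is drawn from a known distribution, independently of the other facilities. (Think of drilling a well.) We open facilities one at a time, using what we have seen so far. When we stop, all demand must be assigned within the realized capacities, and each unit pays the distance it travels. The goal is to minimize the expected total cost. More generally, a facility may be developed in several stages, such as a survey, a first well and an expansion, each with its own cost and random outcome.

It is essential to react to the outcomes. Suppose one unit of demand is located at two sites. The first costs 1 and fails with probability $\eta$, and the second costs $1/\eta$ and never fails. Trying them in this order has expected cost 2, whereas a set chosen in advance must contain the second site. We therefore compare our algorithm with the best *adaptive* policy.

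For known capacities, Pál, Tardos and Wexler [17] gave the first constant factor approximation, with ratio $9+\epsilon$. Their local search builds on that of Korupolu, Plaxton and Rajaraman [13] for uniform capacities. It was extended to arbitrary monotone facility costs by Mahdian and Pál [14], and improved to $5+\epsilon$ by Bansal, Garg and Gupta [3]. Two of the three operations of [17] take back earlier purchases, trading one facility for many or many for one. An, Singh and Svensson [1] and Kao [12] obtain constant factors by LP rounding, which needs all capacities in advance. We ask whether hard capacities can be handled when no purchase can be taken back.

Constant guarantees were known in two special cases. If all distances are zero and each site has one step, the problem is a stochastic covering knapsack problem, treated by Deshpande, Hellerstein and Kletenik [6]. If there are no capacities and only the costs are uncertain, Singla [19] and Gupta, Jiang, Scully and Singla [9] achieve a ratio of $1.861$. They convert an algorithm that makes irrevocable choices into a policy. We know of no such algorithm for hard capacities, and their conversion also requires the service cost to be independent of the random outcomes. For one-step sites, general results on stochastic submodular cover [10] lead to guarantees that are logarithmic in the numbers in the input.

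We give an $(11+\epsilon)$-approximation for arbitrary metrics and independent sites, each described by a finite acyclic Markov chain. On deterministic instances this ratio is weaker than that of [3]. There the contribution is the form of the algorithm: it is a dual ascent with no deletion step, and it is monotone in the costs. To our knowledge no constant factor algorithm with either property was known for hard capacities.

The algorithm raises a clock $\tau$ and makes an offer for each unit of capacity that a site might provide. The offer grows while the unit could be used at marginal service cost at most $\tau$, and it is never withdrawn. A site is developed when its offers make this a fair bet. Keeping old offers takes the place of the many-for-one trade of [17]. Consider one location with demand $2^k-1$, sites of cost 1 with capacities $2^{k-1},\dots,2,1$, and one site of cost 2 that can serve everything. Choosing the least cost per unit of remaining demand buys all $k$ small sites. Accumulated offers pay for the large site after one mistake.

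Several of these ingredients come from earlier work. The rising clock is that of Jain and Vazirani [11], and we use disjoint balls around open facilities as do Mettu and Plaxton [15]. Accumulated offers appear in the covering algorithms of Fujito [8] and Carnes and Shmoys [4], and are used in expectation in [6]. The fair bet argument adapts those of Weber [20] and Dumitriu, Tetali and Winkler [7]. The main new step is to bound the offers on capacity that is built but never used. These offers may arise from long chains of reassignments, so the same distant demand can contribute to many facilities. We show that such offers can nevertheless be charged to a ball around the facility.

Section 2 defines the problem, and Section 3 presents the algorithm. Section 4 develops the flow tools and bounds the service cost. Section 5 bounds the facility cost. Section 6 derives the guarantee and its consequences for the deterministic problem.

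## 2 Definitions

The input has a set $F$ of *facilities*, a set $D$ of *clients*, and an integer valued metric $c$ on $F\cup D$, in which distinct points may be at distance zero. Client $j$ has an integer demand $d_j$, which may be split among facilities. Let $\Delta=\sum_j d_j\ge1$ and $R=\Delta\cdot\max c_{ij}$.

Each facility has a *project*, which is a finite acyclic Markov chain with a start state. Every state $\sigma$ has an integer capacity $u(\sigma)$. The capacity is zero in the start state and never decreases along a transition. Every nonterminal state has a cost $f(\sigma)\ge0$. To *advance* a project in state $\sigma$, we pay $f(\sigma)$ and observe its next state.

The projects are independent. They are given explicitly, with rational costs and probabilities, and all numbers are written in binary. We assume that the terminal capacities sum to at least $\Delta$ in every outcome. If they do not, one can add a free facility of capacity $\Delta$ far from all points, which acts as a penalty for unserved demand.

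A *policy* $\pi$ repeatedly chooses a project to advance, based on everything observed so far. It ends by assigning all demand within the current capacities. It may be randomized and may use unlimited computation. We write $c_f(\pi)$ for its expected payment for advances, $c_s(\pi)$ for its expected service cost, and $c(\pi)=c_f(\pi)+c_s(\pi)$.

A one-step project is a facility with a random capacity. If the step is deterministic, we have the problem of [17]. A deterministic path of states gives the monotone facility costs of [14]. A first step that adds no capacity is an inspection, as in [19].

A *partial assignment* is a nonnegative integer matrix $a$ with $\sum_i a(i,j)\le d_j$ for each client $j$. Its cost is $\sum_{i,j}c_{ij}a(i,j)$, and its *load vector* $x$ is given by $x_i=\sum_j a(i,j)$. By the integrality of flows, nothing is lost in using integer assignments. Let $|x|=\sum_i x_i$, and let $e_i$ be the $i$th unit vector. We call $x$ *complete* if $|x|=\Delta$.

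Let $g(x)$ be the least cost of a partial assignment with load vector $x$. The *marginal cost* at facility $i$ is

$$m_i(x)=g(x+e_i)-g(x).$$

For $|x|<\Delta$ this is an integer between $0$ and $R$, and otherwise we set it to $\infty$. The *reach* $h_i(x,r)$ is the load that $i$ attains if we start from $x$ and add units at $i$ alone, for as long as the marginal cost is at most $r$. Capacities play no role in these definitions.

## 3 The Algorithm

The algorithm maintains a clock $\tau$, a load vector $x$, and an *offer* $p_i(k)$ for the $k$th unit of capacity of each facility $i$, for $k=1,2,\dots$. All of these start at zero. Let $P_i(k)=\sum_{l\le k}p_i(l)$, and let $u_i$ be the current capacity of $i$. Unit $k$ of $i$ is *built* if $k\le u_i$, and *filled* if $k\le x_i$.

Imagine that the owner of a project pays for its advances and collects the offer on each unit that gets built. For fixed offers $p$ with partial sums $P$, the value $C$ of continuing and the value $W$ of the project satisfy

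$$
\begin{aligned}
C(\sigma,p)&=-f(\sigma)+\mathbb E\big[P(u(\sigma'))-P(u(\sigma))+W(\sigma',p)\big],\\
W(\sigma,p)&=\max\{0,\,C(\sigma,p)\},
\end{aligned}\tag{1}
$$

where $\sigma'$ is the random successor of $\sigma$. In terminal states we put $C=-\infty$ and $W=0$. We write $C_i$ and $W_i$ for these values at the current state and offers of facility $i$. The offers are only a device for making decisions, and the algorithm pays the true costs.

To obtain a polynomial running time we round the clock, using a parameter $\lambda\ge1$. For $\lambda>1$, let $\langle t\rangle$ be the largest of $0,1,\lambda,\lambda^2,\dots$ that is at most $t$. For $\lambda=1$, which is the case to keep in mind, let $\langle t\rangle=t$. For every integer $m\ge0$,

$$m\le t/\lambda\ \Longrightarrow\ m\le\langle t\rangle\ \Longrightarrow\ m\le t.\tag{2}$$

Facility $i$ is *wanted* if $m_i(x)\le\langle\tau\rangle$. The algorithm repeatedly performs the first applicable operation in the following list, breaking ties by the index of the facility.

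- $\mathrm{continue}(i)$ – If $C_i>0$, advance project $i$.

- $\mathrm{fill}(i)$ – If $x_i<u_i$ and $m_i(x)\le\langle3\lambda\tau\rangle$, increase $x_i$ by one.

- $\mathrm{start}(i)$ – If $i$ is wanted and $C_i=0$, advance project $i$.

- $\mathrm{wait}$ – Raise $\tau$ continuously until another operation applies. Meanwhile, for each $i$, raise $p_i(k)$ at unit rate for all $k$ with $x_i<k\le h_i(x,\langle\tau\rangle)$.

It stops as soon as $x$ is complete, and returns an assignment of cost $g(x)$. Loads never decrease, although a fill may change which clients a facility serves.

**Lemma 3.1** *The following hold in every execution.*

*(a) During a wait, every wanted facility has $x_i=u_i$. In particular, the offer on a built unit never changes.*

*(b) During a wait, and at termination, $W_i=0$ for all $i$.*

*(c) Advances occur in bursts, each consisting of one $\mathrm{start}(i)$ followed immediately by zero or more operations $\mathrm{continue}(i)$.*

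**Proof.** A wanted facility with $x_i<u_i$ would admit a fill. Only wanted facilities have rising offers, so (a) follows.

When a wait begins, all $C_i\le0$. During the wait, $C_i$ changes continuously, and only while $i$ is wanted. The wait ends if a wanted facility has $C_i=0$. Hence all $C_i\le0$ throughout. The last operation of the algorithm is a fill, so all $C_i\le0$ at termination too. This gives (b).

Initially all $C_i\le0$, and the only operation that can make $C_i$ positive is an advance of $i$. This gives (c). ■

The next proof uses the fact that marginal costs are nondecreasing in $x$, which is Lemma 4.2(a) below.

**Lemma 3.2** *The algorithm terminates. If $\lambda=1+1/\ell$ for a positive integer $\ell$, it can be implemented in time polynomial in $\ell$ and the input size.*

**Proof.** There are finitely many fills and advances, so for termination it suffices to show that no wait lasts forever. Once $\tau\ge\lambda R$, every facility is wanted. During a wait the total capacity is then $|x|<\Delta$, so some project $i$ can still gain capacity with positive probability. The offer $p_i(u_i+1)$ grows at unit rate, and so $C_i$ reaches zero.

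For the running time, call each of the following an *event*: the beginning of the algorithm, an advance, and a jump of $\langle\tau\rangle$ or $\langle3\lambda\tau\rangle$ at a time $\tau\le\lambda R$. Later jumps have no effect. The number of events is polynomial. Since marginal costs only increase, a fill can become applicable only at an event. All fills before the next event can therefore be done in one pass over the facilities. The number of fills at each facility, and each reach, is found by binary search using minimum cost flow computations.

Between events, the offers of a facility rise on one fixed interval of units. Thus each $p_i$ is a step function with polynomially many pieces, and (1) can be evaluated by backward induction.

It remains to find the time at which a wanted facility reaches $C_i=0$. As a function of the elapsed time $\theta$, the value $C_i$ is a maximum of affine functions, one for each set of states in which the owner might continue. It is therefore convex, and it is negative at $\theta=0$. So we need the largest $\theta$ with $C_i\le0$. This is a linear program in $\theta$ and variables $W(\sigma)\ge0$. We require each nonterminal $W(\sigma)$ to be at least the expression for $C(\sigma,p)$ in (1), and we fix the variable of the current state to zero.

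The resulting time is the root of one of the affine functions. It is an affine combination of earlier event times, with coefficients whose length is polynomial in the input size. Hence each event adds only polynomially many bits to the event times, written over a common denominator. ■

From now on, $\bar x$ and $\bar u$ denote the final loads and capacities, and $p_i$ and $P_i$ denote the final offers unless stated otherwise. Let $x(\tau)$ be the load vector when the clock passes through $\tau$ during a wait. Our bounds are in terms of the sum $A$ of the times of all $\Delta$ fill operations. If the algorithm stops at time $T$, then

$$A=\int_0^T\big(\Delta-|x(\tau)|\big)\,d\tau .$$

## 4 Marginal costs and bounding the service cost

In this section we bound $A$, and with it the service cost, in terms of the offers and an arbitrary complete load vector. We begin with some exchange properties of the transportation problem. They are classical [18, 16], and we include the short proofs.

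**The path decomposition.** Let $a$ and $b$ be partial assignments with load vectors $x$ and $y$. As in [13, 17], regard $b-a$ as a flow, directed from $i$ to $j$ where $b(i,j)>a(i,j)$, and from $j$ to $i$ where $b(i,j)<a(i,j)$. The net outflow of facility $i$ is $y_i-x_i$. Decompose the flow into unit cycles and unit paths, with each path leading from a vertex of positive net outflow to one of negative net outflow.

To *transfer* a path is to add it to $a$ and subtract it from $b$. This preserves the sum of the two costs. Each entry, and each row or column sum, stays between its values in $a$ and $b$, so the results are again partial assignments. Loads change only at the ends of the path.

**Lemma 4.1** *Let $|x|,|y|\le\Delta$.*

*(a) If $y_t>x_t$, then either*

$$g(x+e_t)+g(y-e_t)\le g(x)+g(y),\tag{3}$$

*or $g(x+e_t-e_s)+g(y-e_t+e_s)\le g(x)+g(y)$ for some $s$ with $y_s<x_s$.*

*(b) If $|y|>|x|$, then (3) holds for some $t$ with $y_t>x_t$.*

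**Proof.** Take optimal $a$ and $b$. In (a), some path starts at $t$. It ends at a client or at a facility $s$ with $y_s<x_s$, and we transfer it. In (b), the facilities have positive total net outflow, so some path leads from a facility to a client, and we transfer that path. ■

**Lemma 4.2** *Marginal costs have the following properties.*

*(a) If $x\le y$, then $m_t(x)\le m_t(y)$.*

*(b) $m_t(x+e_s)\le m_t(x+e_t)$.*

*(c) $m_s(x)\le m_t(x)+c_{st}$.*

*(d) Adding a new client does not increase any marginal cost.*

*Parts (a), (b) and (d) hold for arbitrary nonnegative costs, and allow a client with unlimited demand.*

**Proof.** We may assume that the right side of each inequality is finite. For (a), apply Lemma 4.1(a) to $x$ and $y+e_t$. The second alternative cannot occur.

For (b), with $s\ne t$, apply it to $x+e_s$ and $x+2e_t$. Both alternatives give $g(x+e_s+e_t)+g(x+e_t)\le g(x+e_s)+g(x+2e_t)$.

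For (c), take an optimal assignment for $x+e_t$, move one unit from $t$ to $s$, and use the triangle inequality.

For (d), let $\hat g$ be the cost function with the new client. Let $a$ be optimal for $x$ with the new client, and let $b$ be optimal for $x+e_t$ without it. A path of $b-a$ starting at $t$ ends at a client. It avoids the new client, which has no entering edge. Transferring it gives $\hat g(x+e_t)+g(x)\le\hat g(x)+g(x+e_t)$. ■

**A covering inequality.** The next lemma accounts for the demand that a load vector $x$ leaves unserved. Each such unit is matched either by an expensive unit of another solution $x^*$, or by a unit of $x^*$ that is within reach from $x$.

**Lemma 4.3** *For every complete $x^*$ there are nonnegative integers $b_1,\dots,b_\Delta$ with sum $g(x^*)$ that have the following property. Let $z(r)$ be the number of $k$ with $b_k>r$. Then for all $r\ge0$ and all $x$ with $|x|\le\Delta$,*

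$$\Delta-|x|\ \le\ z(r)+\sum_{i}\big(\min\{x^*_i,\,h_i(x,r)\}-x_i\big)^+ .$$

**Proof.** Let $H(k)$ be the minimum of $g(y)$ over all $y\le x^*$ with $|y|=k$, and let $b_k=H(k)-H(k-1)$. These are nonnegative integers with sum $g(x^*)$.

Fix $x$ and $r$. Let $K$ be the largest $k$ with $b_k\le r$, or zero if there is none. Then $\Delta-K\le z(r)$. Let $y$ attain $H(K)$. For every $t$ with $y_t>0$ we have $g(y)-g(y-e_t)\le b_K\le r$.

Start with $x'=x$. As long as some $t$ has $x'_t<x^*_t$ and $m_t(x')\le r$, increase $x'_t$ by one. We claim that $|x'|\ge K$ at the end. Otherwise Lemma 4.1(b) gives a facility $t$ with $x'_t<y_t\le x^*_t$ and $m_t(x')\le g(y)-g(y-e_t)\le r$, and the process would not have stopped.

By Lemma 4.2(a), each unit added at $t$ would also have had marginal cost at most $r$ if no units had been added elsewhere. Hence $x'_t\le\min\{x^*_t,h_t(x,r)\}$ whenever $x'_t>x_t$. The lemma follows from $\Delta-|x|\le(\Delta-K)+(|x'|-|x|)$. ■

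**Lemma 4.4** *In every execution, and for every complete $x^*$,*

$$g(\bar x)\le3\lambda A\qquad\text{and}\qquad A\le\lambda g(x^*)+\sum_iP_i(x^*_i).$$

**Proof.** A fill at time $\tau$ increases $g(x)$ by at most $3\lambda\tau$, which gives the first bound.

For the second, apply Lemma 4.3 with $x=x(\tau)$ and $r=\tau/\lambda$. By (2), $h_i(x,\tau/\lambda)\le h_i(x,\langle\tau\rangle)$. So the $i$th term of the sum in that lemma is at most the rate at which the offers on the first $x^*_i$ units of $i$ are growing in total. Now integrate over $\tau$, using $\int_0^\infty z(\tau/\lambda)\,d\tau=\lambda\sum_kb_k=\lambda g(x^*)$. ■

## 5 Bounding facility costs

We first show that, in expectation, the offers on the built units pay for the algorithm's advances, and that no policy can profit from the same offers. We then bound the offers on the built units in every execution.

To compare the algorithm with a policy $\pi$, draw the full trajectory of every project in advance and run both on these trajectories. Let $u_i^\pi$ be the final capacity of $i$ under $\pi$. The offers are always those produced by the algorithm.

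**Lemma 5.1** *For each facility $i$, the expected amount that the algorithm spends on $i$ equals $\mathbb E[P_i(\bar u_i)]$. The expected amount that any policy $\pi$ spends on $i$ is at least $\mathbb E[P_i(u_i^\pi)]$.*

**Proof.** Condition on the trajectories of the other projects and on the random choices of $\pi$. By independence, the trajectory $\sigma_0,\sigma_1,\dots,\sigma_L$ of project $i$ still follows its Markov chain. Whether a policy advances $i$ out of $\sigma_n$ is determined by $\sigma_0,\dots,\sigma_n$. So its number of advances of $i$ is a bounded stopping time.

Let $p^n$ be the offers of $i$ just before the algorithm advances $i$ out of $\sigma_n$, or at termination if it never does. These are also determined by $\sigma_0,\dots,\sigma_n$. We claim that for $n<L$,

$$p^{n+1}(k)=p^n(k)\ \text{ for }k\le u(\sigma_{n+1}),\qquad W(\sigma_{n+1},p^{n+1})=W(\sigma_{n+1},p^n).\tag{4}$$

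This is clear if $p^{n+1}=p^n$. Otherwise the offers changed from $p^n$ to $p^{n+1}$ during waits, while the project was in state $\sigma_{n+1}$. Lemma 3.1(a) then gives the first equation, and Lemma 3.1(b) shows that both sides of the second are zero.

Since $p^L$ is the final offer vector, (4) implies that $p^n$ agrees with it on all $k\le u(\sigma_n)$. Therefore

$$M_n=P_i(u(\sigma_n))-\sum_{l<n}f(\sigma_l)+W(\sigma_n,p^n)$$

is determined by $\sigma_0,\dots,\sigma_n$. We have $M_0=0$, by Lemma 3.1(b) and the fact that the first advance of $i$ is a start. By (1) and (4), whenever $\sigma_n$ is not terminal,

$$\mathbb E[M_{n+1}-M_n\mid\sigma_0,\dots,\sigma_n]=C(\sigma_n,p^n)-W(\sigma_n,p^n)\le0 .$$

If $\pi$ advances $i$ exactly $\nu$ times, optional stopping gives $\mathbb E[M_\nu]\le0$. As $W\ge0$, this proves the second claim.

The algorithm advances out of $\sigma_n$ only when $C(\sigma_n,p^n)\ge0$, and then the expected increment is zero. So for its own number of advances $\nu$ we have $\mathbb E[M_\nu]=0$. Moreover, $W(\sigma_\nu,p^\nu)=0$ by Lemma 3.1(b). This proves the first claim. ■

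For the rest of the section we fix one execution. The offer on a unit grows at most at unit rate, and it stops growing when the unit is built. So the offer on a filled unit is at most the time at which it is filled, and

$$\sum_iP_i(\bar x_i)\le A.\tag{5}$$

It remains to bound the offers on units that are built but never filled. Let $N$ be the set of facilities $v$ with $\bar x_v<\bar u_v$. For $v\in N$, let $\tau_v$ be the time of its last burst, and let

$$B_v=\{w\in F\cup D:\ c_{vw}<\tau_v\}.$$

After this burst $v$ always has unfilled capacity. By Lemma 3.1(a), none of its offers rises after time $\tau_v$.

**Lemma 5.2** *The balls $B_v$, for $v\in N$, are pairwise disjoint.*

**Proof.** Suppose the last burst of $v$ precedes that of $v'$, so that $\tau_v\le\tau_{v'}$. Let $x$ be the load vector when the last burst of $v'$ starts. At that moment $v'$ is wanted, so $m_{v'}(x)\le\tau_{v'}$. Facility $v$ has unfilled capacity, yet $\mathrm{fill}(v)$ does not apply. By (2), $m_v(x)>3\tau_{v'}$. Lemma 4.2(c) now gives $c_{vv'}>2\tau_{v'}\ge\tau_v+\tau_{v'}$. ■

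Let $a$ be an optimal assignment for $\bar x$. For $v\in N$, let $A_v$ be the sum of the times of the fills at facilities in $B_v$. Define $\varphi_v(w)=(\tau_v-c_{vw})^+$ for $w\in F\cup D$.

**Lemma 5.3** *For every $v\in N$,*

$$P_v(\bar u_v)-P_v(\bar x_v)\ \le\ A_v+\sum_{i\in F\cap B_v}\sum_jc_{ij}\,a(i,j)+\sum_{i,j}\big(\varphi_v(j)-\varphi_v(i)\big)a(i,j).$$

**Proof.** If $\tau_v=0$, both sides are zero, so assume that $\tau_v>0$. The left side is at most the sum of all offers of $v$, which is

$$\int_0^{\tau_v}\big(h_v(x(\tau),\langle\tau\rangle)-x_v(\tau)\big)\,d\tau.\tag{6}$$

To localize this integral, we add an artificial client with unlimited demand, which facility $i$ can serve at cost $\varphi_v(i)$ per unit. Let $\hat g$ and $\hat m$ denote costs and marginal costs in the enlarged instance. A facility outside $B_v$ can send all of its load to the new client for free. Hence $\hat g$ and $\hat m_v$ do not depend on the loads outside $B_v$.

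By Lemma 4.2(a), the numbers

$$\gamma_k=\hat m_v\big(\bar x+(k-1)e_v\big),\qquad k=1,2,\dots,$$

are nondecreasing. They are also nonnegative. Let $q(\tau)$ be the number of $k$ with $\gamma_k\le\tau$.

Fix $\tau<\tau_v$. Write $x=x(\tau)$ and $h=h_v(x,\langle\tau\rangle)$, and let $\mu(\tau)=\sum_{i\in F\cap B_v}(\bar x_i-x_i)$ be the number of fills still to come in $B_v$. We claim that

$$h-x_v\le\mu(\tau)+q(\tau).\tag{7}$$

Let $k=h-x_v-\mu(\tau)$, and suppose that $k\ge1$. Inside $B_v$, the vector $\bar x$ is obtained from $x$ by adding $\mu(\tau)$ units. By Lemma 4.2(b), moving these units to $v$ one at a time does not decrease $\hat m_v$. Together with Lemma 4.2(d) and the definition of reach, this gives

$$\gamma_k\ \le\ \hat m_v\big(x+(h-x_v-1)e_v\big)\ \le\ m_v\big(x+(h-x_v-1)e_v\big)\ \le\ \tau.$$

Thus $q(\tau)\ge k$, which proves (7).

We now integrate (7). The integral of $\mu$ is at most $A_v$. Since the $\gamma_k$ are nonnegative and nondecreasing,

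$$\int_0^{\tau_v}q(\tau)\,d\tau=\sum_k(\tau_v-\gamma_k)^+=\sup_{K\ge0}\ \big[K\tau_v+\hat g(\bar x)-\hat g(\bar x+Ke_v)\big].\tag{8}$$

Using $a$ for the facilities in $B_v$ and the new client for the others shows that

$$\hat g(\bar x)\le\sum_{i\in F\cap B_v}\sum_jc_{ij}\,a(i,j).$$

For a lower bound on $\hat g(\bar x+Ke_v)$, note that a unit assigned from $i$ to an original client $j$ costs at least $\varphi_v(i)-\varphi_v(j)$. A unit assigned to the new client costs $\varphi_v(i)$. Client $j$ receives at most $d_j$ units, and $\varphi_v\ge0$. Therefore

$$
\begin{aligned}
\hat g(\bar x+Ke_v)&\ge K\tau_v+\sum_i\varphi_v(i)\,\bar x_i-\sum_j\varphi_v(j)\,d_j\\
&=K\tau_v-\sum_{i,j}\big(\varphi_v(j)-\varphi_v(i)\big)a(i,j),
\end{aligned}
$$

where the equality holds because $a$ serves all demand. Substituting these two bounds into (8), and combining with (6) and (7), proves the lemma. ■

**Lemma 5.4** *In every execution, $\sum_iP_i(\bar u_i)\le2A+2g(\bar x)$.*

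**Proof.** Sum Lemma 5.3 over $v\in N$. By Lemma 5.2, the first terms add up to at most $A$, and the second terms to at most $g(\bar x)$.

The functions $\varphi_v$ are nonnegative and have disjoint supports, so their sum $\varphi$ equals their pointwise maximum. Each of them is 1-Lipschitz, and hence so is $\varphi$. The third terms therefore add up to

$$\sum_{i,j}\big(\varphi(j)-\varphi(i)\big)a(i,j)\le g(\bar x).$$

Adding (5) completes the proof. ■

## 6 Approximation Guarantee

Lemma 5.4 and the first bound of Lemma 4.4 show that in every execution

$$\sum_iP_i(\bar u_i)+g(\bar x)\ \le\ 2A+3g(\bar x)\ \le\ (2+9\lambda)A.\tag{9}$$

**Theorem 6.1** *For every policy $\pi$, the expected cost of the algorithm is at most $(2+9\lambda)\big(c_f(\pi)+\lambda c_s(\pi)\big)$. For $\lambda=1$ this is $11\,c(\pi)$.*

**Proof.** By Lemma 5.1, the expected cost of the algorithm is the expectation of the left side of (9).

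Run $\pi$ on the same trajectories, and let $x^*$ be the load vector of its final assignment. Lemma 4.4 holds for all complete vectors in every execution, so it applies to this random $x^*$. Since $x_i^*\le u_i^\pi$ and offers are nonnegative,

$$A\le\lambda g(x^*)+\sum_iP_i(u_i^\pi).$$

Taking expectations and using Lemma 5.1 again gives $\mathbb E[A]\le\lambda c_s(\pi)+c_f(\pi)$. ■

For $0<\epsilon\le1$, take $\lambda=1+1/\ell$ with $\ell=\lceil29/\epsilon\rceil$. Then $(2+9\lambda)\lambda\le11+\epsilon$, and Lemma 3.2 gives our main result.

**Theorem 6.2** *For metric facility location with hard capacities and independent acyclic projects, as defined in Section 2, there is a policy whose expected cost is at most $11+\epsilon$ times that of an optimal adaptive policy. It runs in time polynomial in the input size and $1/\epsilon$.*

We close with two consequences for the deterministic problem of [17], in which facility $i$ has a known cost $f_i$ and a known capacity, now denoted by $u_i$. Here the algorithm opens $i$ when it is wanted and the offers on its $u_i$ units total $f_i$.

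The authors of [17] observe that a primal-dual algorithm for hard capacities would need a different formulation from the natural one. Lemma 4.3 provides such a formulation. Let

$$\beta_i(x,r)=\big(\min\{u_i,h_i(x,r)\}-x_i\big)^+,$$

and consider the covering program

$$
\begin{array}{lll}
\text{minimize} & \displaystyle\sum_if_iy_i+\sum_{r=0}^{R-1}z_r\\[2mm]
\text{subject to} & \displaystyle\sum_i\beta_i(x,r)\,y_i+z_r\ \ge\ \Delta-|x| & \forall x\text{ with }|x|<\Delta,\ \ r=0,\dots,R\\[2mm]
& y\ge0,\quad z\ge0,\quad z_R=0.
\end{array}
$$

When all distances are zero, its constraints include the knapsack cover inequalities of Carr, Fleischer, Leung and Phillips [5]. The program has exponential size, and the algorithm does not solve it.

**Theorem 6.3** *This program is a relaxation of the deterministic problem. The algorithm with $\lambda=1$ finds a solution of cost at most 11 times the optimum value of the program.*

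**Proof.** Given a solution with open set $S$ and load vector $x^*$, let $y$ be the indicator vector of $S$ and let $z_r=z(r)$. Lemma 4.3 gives the constraints. The numbers $b_k$ are integers between $0$ and $R$, so $z_R=0$ and $\sum_rz_r=g(x^*)$. Hence the program is a relaxation.

Now let $(y,z)$ be any feasible point. At time $\tau$, take the constraint with $x=x(\tau)$ and $r=\min\{\lfloor\tau\rfloor,R\}$. Its coefficient $\beta_i(x,r)$ is the rate at which $P_i(u_i)$ is growing. Integrating over $\tau$ gives

$$A\le\sum_iP_i(u_i)\,y_i+\sum_rz_r.$$

Finally, $P_i(u_i)\le f_i$ for all $i$, with equality for the opened facilities. The bound follows from (9). ■

In other words, the time that the algorithm spends on each constraint is a feasible dual solution of value $A$.

**Theorem 6.4** *On deterministic instances, a facility that the algorithm opens is still opened if its cost is lowered and the rest of the input is unchanged.*

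**Proof.** Suppose that $i$ is not opened when its cost is $f_i'$, and let $f_i>f'_i$. Throughout that execution, the offers on the $u_i$ units of $i$ total at most $f_i'$. With cost $f_i$, the operation $\mathrm{start}(i)$ would therefore never apply along the same sequence of operations. The conditions for all other operations are unchanged, and ties are broken by index. So the execution is the same, and $i$ is not opened. ■

Suppose that the costs $f_i$ are privately known and that no single facility is needed for feasibility. By the characterization of Archer and Tardos [2], paying each opened facility its threshold cost then turns the algorithm into a deterministic truthful mechanism with ratio $11+\epsilon$.

We do not know whether the factor 11 is tight for this algorithm. Our proof uses independence only in Lemma 5.1. It does not cover correlated projects, or projects that offer a choice among several ways to advance.
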